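# LIMITS OF RESPONSE-TIME THEORY FOR MUTUAL INHIBITION WITH LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the two-option response-time formula of Valdes-Edwards and Valdes-Prieto (2023) extends to larger menus. It studies their noiseless rate equations with all inhibition ratios equal to one and the network starting from inaction. The answer depends on the share of total utility held by the best option.

Above one half, the network always reaches the utility-maximizing steady state, and the worst response time is found exactly. At one half, it may fail, but the outcome is decidable for integer utilities and algebraic lags.

At every rational share below one half, no computable bound on finite response times exists. This holds even for one fixed, suitably constructed menu in which a single lag varies. The irrational values of that lag at which a decision is reached can form any effectively open set, and no other kind of set. If the lag is uniformly distributed, the probability of a decision can equal Chaitin's constant.

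At the same shares, with integer utilities and lags in {1, 2, 4, 10}, predicting whether a decision occurs is PSPACE-complete, and the response time can be exponential in the number of options.

## *1. Introduction*

A neural account of utility maximization has to explain both where a circuit comes to rest and how long it takes to get there. Valdes-Edwards and Valdes-Prieto (2023), henceforth VV, address both questions with a model of mutual inhibition (MI). Each option is represented by a neuron, which inhibits every rival after a transmission lag.

In their "central case" all inhibition ratios equal one. The steady state is then unique, and only the best option fires in it (their Theorem 7). For two options, they also derive a response time that is inversely proportional to the utility gap (their equation 9). For larger menus, they read the existence of a steady state as meaning that the network will eventually reach it.

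One would therefore like a response-time formula for any number of options. Lags are known to cause oscillations, so a more modest goal is a test for convergence, together with a time bound for the cases that pass. The central case looks well suited to this, since it has no weights to choose and no wiring diagram.

This paper shows that the goal can be met when the best option holds at least half of total utility, and cannot be met at any smaller rational share. Below one half, the lags alone can make the network run an arbitrary computation before it decides.

The argument has three steps. First, three neurons generate a rhythm, and inhibition that arrives during its silent phase has no effect. A lag can thus switch a connection off, although every connection has the same strength. Second, one irrational lag turns the instants of the active phase into the cells of an unbounded tape. Third, the end of the computation destroys the rhythm at every instant of the cycle, and the network settles on the best option.

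Section 2 reviews earlier results. Section 3 presents the model and the three regimes. Section 4 applies them to response-time formulas, random lags and the size of the menu. Section 5 discusses limitations. The proofs are in the appendices.

## *2. Earlier results on lags and computation*

This section identifies the closest earlier work and the ideas borrowed from it.

Slow inhibition can prevent convergence. Cohen and Grossberg (1983) prove convergence for symmetric competitive networks with instantaneous feedback, and note that slow feedback permits oscillation. Marcus and Westervelt (1989) study oscillations caused by delay. Conditions for convergence under all delays are often obtained by comparison with a monotone system (e.g., van den Driessche et al., 2001). Theorem 1 is an elementary argument of this type, included to locate the boundary.

Recurrent networks can simulate Turing machines (Siegelmann & Sontag, 1995). Stability is undecidable for saturated linear systems (Blondel et al., 2001), as is stationarity for signed ReLU Hawkes processes (Baeumer & Kresin, 2026). These constructions store the program in a matrix of weights. Networks with uniform local rules can be PSPACE-hard to predict under suitable update schedules (Goles et al., 2016; Ríos Wilson & Theyssier, 2021), but there the graph is designed. In the present paper the graph is complete, the weights are identical, the initial history is zero, and the steady state is unique and known in advance. I know of no earlier undecidability result under these restrictions.

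Irrational lags have been studied in Boolean delay equations (reviewed by Ghil et al., 2008). Rational delays give eventually periodic solutions, irrational delays can create ever finer temporal structure, and a positive signal can spread to all times through incommensurate delays. The first and third observations are reused in Appendices E and A. The correspondence between cellular automata and maps of step functions on a circle is due to Hof and Knill (1995) and Pivato (2005).

Two further ideas are borrowed. Computing in segments that merge over time is an established technique for cellular automata (Boyer et al., 2015; Hellouin de Menibus & Sablik, 2018). A transition located at Chaitin's constant was constructed for quantum spin systems by Purcell et al. (2024), and Section 4.2 follows their choice of example.

## *3. Model of response time*

### *3.1. The framework: utilities, lags and shares*

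There are $N\ge2$ neurons with positive uninhibited firing frequencies, or utilities, $U_i$. Neuron 1 has the strictly largest utility and neuron 2 has the second largest. The lag from $j$ to $i$ is $\varepsilon_{ji}>0$. The menu appears at time zero, so equation (3) of VV becomes, in the central case,

$$f_i(t)=\Big[U_i-\sum_{j\ne i}f_j(t-\varepsilon_{ji})\Big]_+\quad(t\ge0),\qquad f_i(t)=0\quad(t<0).\tag{1}$$

The solution is a right-continuous step function, with finitely many jumps in any bounded interval. Two quantities are of interest:

- The *response time* $T$ is the first time from which $f$ remains equal to $(U_1,0,\dots,0)$. If there is no such time, $T=\infty$.
- The *share* of the best option is $\sigma=U_1/\sum_iU_i$.

Once the steady state has lasted as long as the largest lag, it lasts forever. Multiplying all utilities by a positive constant leaves $T$ unchanged. With integer utilities all frequencies are integers, so convergence in the limit is equivalent to $T<\infty$.

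### *3.2. When the best option holds at least half*

Define

$$\lambda_0=0,\qquad \lambda_{k+1}=\Big[U_1-\sum_{j>1}[U_j-\lambda_k]_+\Big]_+,\tag{2}$$

and let $k^*$ be the first $k$ with $\lambda_k\ge U_2$, or $\infty$ if there is none.

**Theorem 1**: The largest response time over all lags in $(0,E]$ is $2Ek^*$, and it is attained when all lags equal $E$. If $\sigma\le1/2$, then $k^*=\infty$. If $\sigma>1/2$, then

$$k^*\le\left\lceil \frac{U_2}{U_1-\sum_{j>1}U_j}\right\rceil .\tag{3}$$

**Proof**: See Appendix A.

The better of two options always has a share above one half, which explains why a formula exists in that case. For larger menus, the gap in (3) compares the best option with all its rivals combined.

**Theorem 2**: Let the utilities be integers, with $\sigma=1/2$.

(a) If two of the round-trip times $\varepsilon_{1j}+\varepsilon_{j1}$ have an irrational ratio, then $T<\infty$.

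(b) If the lags are real algebraic numbers, an algorithm determines $T$, including whether it is infinite.

**Proof**: See Appendix A.

### *3.3. When the best option holds less than half*

A *one-lag family* is a network with a fixed number of neurons and fixed integer utilities, in which all lags but one are fixed positive integers. The remaining lag is $8+\theta$, with $\theta\in(0,1)$. Its response time is written $T(\theta)$.

A set $G\subseteq(0,1)$ is *effectively open* if it is the union of a list, possibly infinite, of rational open intervals printed by a computer program.

**Theorem 3**: Fix a rational $\sigma\in(0,1/2)$.

(a) For every effectively open $G$, there is a one-lag family with share $\sigma$ such that, for all irrational $\theta\in(0,1)$,

$$T(\theta)<\infty\iff\theta\in G.\tag{4}$$

For irrational $\theta\notin G$, there is no instant at which exactly one neuron is active.

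(b) Conversely, every one-lag family satisfies (4), for all irrational $\theta$, with some effectively open $G$.

**Proof**: See Appendix D, which builds on Appendices B and C.

Part (b) says only that a decision can be recognized by simulating the network until it happens. Part (a) shows that the model places no other restriction on the irrational lags that lead to a decision.

***Remark 1***: The failures in part (a) do not depend on a demanding definition of response. The network fails even if a response is recorded as soon as any one neuron fires alone.

## *4. Three applications*

Throughout this section, $\sigma$ is any fixed rational number in $(0,1/2)$.

### *4.1. Response-time formulas*

**Corollary 1**: There is a one-lag family with share $\sigma$ in which $T\big(1/(k+\sqrt2)\big)$ is finite if and only if the $k$-th Turing machine halts on empty input. No computable function of $k$ bounds the finite values of these response times.

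**Proof**: Apply Theorem 3 to the union of the intervals $\big(\frac1{k+2},\frac1{k+1}\big)$ over the halting machines $k\ge1$. Given a computable bound, exact simulation of (1) would decide the halting problem. QED.

Thus no computable extension of VV's equation (9) covers all menus, even as an upper bound that is required to hold only when a decision is reached.

### *4.2. Random lags*

Suppose that the variable lag differs across organisms, with $\theta$ uniform on $(0,1)$. A number is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. The halting probability $\Omega\in(0,1)$ of a universal prefix-free machine is left-computable but not computable (Chaitin, 1975).

**Corollary 2**: The values of $\Pr(T<\infty)$ among one-lag families with share $\sigma$ are exactly the left-computable numbers in $[0,1]$. In one such family, an organism with irrational $\theta$ reaches a decision if and only if $\theta<\Omega$.

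**Proof**: The measure of an effectively open set is left-computable. If $p\in[0,1]$ is left-computable, then $(0,p)$ is effectively open. Apply the two parts of Theorem 3. QED.

### *4.3. The number of alternatives*

Irrational lags supply the unbounded memory behind Theorem 3. A finite version of the obstruction remains when all frequencies are constant on unit time intervals.

**Theorem 4**: Consider networks with integer utilities, share $\sigma$ and lags in $\{1,2,4,10\}$.

(a) Deciding whether $T<\infty$ is PSPACE-complete.

(b) There is $c>0$ such that, for every large $N$, some network with at most $N$ options and total utility $O(N)$ has $2^{cN}\le T<\infty$. The constants depend only on $\sigma$.

(c) Whenever $T$ is finite, $T\le2^{10\sum_iU_i}$.

**Proof**: See Appendix E.

For total utility of order $N$, the longest finite response time is therefore $2^{\Theta(N)}$. VV's discussion of Hick's law concerns a different quantity, the reciprocal of a mean steady-state frequency. Theorem 4 shows that no logarithmic or polynomial law holds in general for the time needed to reach the steady state.

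## *5. Concluding remarks*

The steady state of the central case is a simple maximization for any number of options. Its dynamics are uniformly simple when the best option outweighs all the others together, and they can be computationally universal once it falls short of that. A general response-time theory must therefore restrict the menus or the lags, or change the equations.

These are worst-case results about equation (1). The menus are specially built and may be large, and the constructions use exact lags and exact inhibition ratios. Theorem 3 also uses arbitrarily short bursts of activity, at which scale firing rates no longer describe real spikes. Theorem 4 needs no such bursts. Neither result is claimed for models with noise or synaptic filtering, and whether Theorem 4 survives those additions is left open.

## *Appendix A: Shares of at least one half*

**Proof of Theorem 1**: Since $f_j\le U_j$, we have $f_1\ge\lambda_1$ from time 0. Suppose that $f_1\ge\lambda_k$ from time $2(k-1)E$. Then every rival has $f_j\le[U_j-\lambda_k]_+$ from time $(2k-1)E$, so $f_1\ge\lambda_{k+1}$ from time $2kE$. Taking $k=k^*$, when it is finite, gives $T\le2Ek^*$.

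Now let all lags equal $E$. By induction on $k\ge0$:

- On $[2kE,(2k+1)E)$, $f_1=U_1$ and $f_j=[U_j-\lambda_k]_+$ for $j>1$.
- On $[(2k+1)E,(2k+2)E)$, $f_1=\lambda_{k+1}$ and the rivals are silent.

Since $\lambda_{k+1}<U_1$ for $k<k^*$, it follows that $T=2Ek^*$.

Put $\Delta=U_1-\sum_{j>1}U_j$. If $\Delta\le0$, every $\lambda_k$ is zero. If $\Delta>0$, then $\lambda_{k+1}=\Delta+\sum_{j>1}\min(U_j,\lambda_k)$. This is at least $\lambda_k+\Delta$ while $\lambda_k<U_2$, which gives (3). QED.

**Proof of Theorem 2**: Let $E$ be the largest lag and $\rho_j=\varepsilon_{1j}+\varepsilon_{j1}$. Since $U_1=\sum_{j>1}U_j$, for $t\ge0$ we have

$$f_1(t)=\sum_{j>1}\big(U_j-f_j(t-\varepsilon_{j1})\big)\ \ge\ \sum_{j>1}\min\big(U_j,f_1(t-\rho_j)\big).\tag{A1}$$

In particular, $f_1(t)>0$ implies $f_1(t+\rho_j)>0$ for every $j$.

There are at least two rivals, so $\sum_{j>1}\min(U_j,\ell)\ge\min(U_1,\ell+1)$ for every integer $\ell\ge1$. A positive lower bound on $f_1$ therefore rises by one in each period of length $2E$, until it reaches $U_1$. Hence

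$$f_1>0\text{ on }[t,\infty)\quad\Longrightarrow\quad T\le t+2EU_1.\tag{A2}$$

(a) The frequency $f_1$ is positive on some interval $[0,\delta)$, and hence on its translates by $a\rho_j+b\rho_k$ for all integers $a,b\ge0$. If $\rho_j/\rho_k$ is irrational, these translates cover a half-line. Apply (A2).

(b) For algebraic lags one can test whether case (a) applies. If it does, simulate until the steady state has lasted a time $E$.

Otherwise, let $\rho$ be the greatest common divisor of the $\rho_j$, and group times into classes modulo $\rho$. Every multiple of $\rho$ from some computable $C_0$ onward is a sum of round-trip times. Put $C=C_0+2EU_1$. The argument for (A2), applied within one class, shows:

$$f_1(t)>0\quad\Longrightarrow\quad f_1=U_1\text{ on the class of }t\text{ from time }t+C.\tag{A3}$$

Suppose that $f_1$ vanishes at some time at least $8E+2C$, and let $\Lambda$ be the class of that time. By (A3), $f_1=0$ on $\Lambda$ up to time $8E+C$.

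Choose $t'\in\Lambda\cap[2E,4E)$ and distinct rivals $j,k$, and put $\tau=t'-\varepsilon_{j1}-\varepsilon_{kj}$. The equality in (A1) gives $f_j(t'-\varepsilon_{j1})=U_j$, which forces $f_k(\tau)=0$. The same equality then gives $f_1(\tau+\varepsilon_{k1})>0$. The time $\tau+\varepsilon_{k1}$ is at most $5E$ and lies in the class of $\tau-\varepsilon_{1k}$. By (A3), neuron 1 silences neuron $k$ on the class of $\tau$ from time $6E+C$.

This holds for all distinct rivals $j,k$. So for $t\in\Lambda$ with $t\ge8E+C$, only neuron 1 can inhibit neuron $j$ at time $t-\varepsilon_{j1}$, and (A1) holds with equality. By induction $f_1=0$ on all of $\Lambda$, and $T=\infty$.

If $f_1$ has no such zero, (A2) gives $T\le8E+3C$. Exact simulation up to time $9E+3C$ therefore determines $T$. QED.

## *Appendix B: Lags as wires*

Fix $w>0$. Call $[2nw,(2n+1)w)$ *day* $n$, and the next interval of length $w$ *night* $n$. The position $s\in[0,w)$ of an instant within its day or night is its *offset*.

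A *circuit* has $m$ gates, including two special gates $h$ and $h'$. Each ordered pair of distinct gates carries at most one wire. A wire has an integer *length* $k\ge1$ and a real *shift* $d$ with $|d|<w$.

Gate $g$ has a value $g_n(s)\in\{0,1\}$ on day $n$ at offset $s$, defined by these rules:

- The value is 0 if $n<0$ or $s\notin[0,w)$.
- Offset $s$ is *closed* on day $n$ if $h_{n'}(s)=h'_{n'}(s)=0$ for some $0\le n'<n$. At a closed offset every gate has value 0.
- At an open offset, $g_n(s)=1$ if and only if $g'_{n-k}(s-d)=0$ for every wire into $g$, where $g'$, $k$ and $d$ are its source, length and shift.

**Lemma 1**: Given a circuit and a rational $\sigma\in(0,1/2)$, there is a network (1) with integer utilities and share $\sigma$ such that:

(i) Each wire gives one lag $2kw+d$. All other lags are $w$ or $2w$.

(ii) If some offset is open on day $n$, then $T>2nw$. If all offsets are closed on some day, then $T<\infty$.

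(iii) If no offset ever closes, there is no instant with exactly one active neuron.

For fixed $\sigma$, the network has $m+O(1)$ neurons and total utility $O(m)$.

**Proof**: Take the least integer $K\ge m$ for which

$$R=(2K+1)/\sigma-(4K+1+m)\ge0 .$$

It exists because $\sigma<1/2$, and $K=O(m)$. Set $U_1=2K+1$ and $U_2=U_3=K$. Give each gate a neuron of utility 1. Add $\lceil R/K\rceil$ *filler* neurons with utilities in $(0,K]$ that sum to $R$, all but one of them equal to $K$. The share is then $\sigma$. After the analysis below, multiplying all utilities by the numerator of $\sigma$ makes them integers.

Every lag equals $w$, with three exceptions:

- A wire has lag $2kw+d$.
- The lag to neuron 1 from each gate other than $h,h'$ is $2w$.
- The lag from neuron 2 to each filler is $2w$.

Let $\ell_n(s)$ be the frequency of neuron 1 at offset $s$ of night $n$, with $\ell_{-1}=0$. We prove the following statements together.

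1. On day $n$, $f_1>K$, $f_2=f_3=[K-\ell_{n-1}(s)]_+$, and the neuron of gate $g$ fires at rate $g_n(s)$. The fillers are silent if $n\ge1$.
2. On night $n$, all neurons except possibly neuron 1 are silent, and

$$\ell_n(s)=\begin{cases}[1-h_n(s)-h'_n(s)]_+&\text{if }\ell_{n-1}(s)=0,\\ 1+2\min\big(K,\ell_{n-1}(s)\big)&\text{otherwise.}\end{cases}\tag{B1}$$

All lags are at least $w$, so we may use induction over days and nights. On day 0 every neuron fires at its utility. On night 0 all are silent, since neuron 1 receives at least $2K+2$ and the others receive at least $2K+1$. As far as it has been established, (B1) shows that $\ell_n(s)$ is an integer, is nondecreasing in $n$, and is positive exactly when $s$ is closed on day $n+1$.

*Day $n\ge1$.* An input with lag $w$ comes from the preceding night, so it vanishes unless its source is neuron 1. This gives the formula for $f_2$ and $f_3$. Neuron 1 receives at most $m\le K$, so $f_1>K$. A filler receives $\ell_{n-1}(s)+[K-\ell_{n-2}(s)]_+\ge K$ and is silent.

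A wire samples its source at time $2(n-k)w+s-d$. If $s-d\notin[0,w)$, that time is negative or falls in an earlier night, and the input is zero. A gate neuron therefore fires at rate

$$\Big[1-\ell_{n-1}(s)-\sum_{\text{wires}}g'_{n-k}(s-d)\Big]_+=g_n(s).$$

*Night $n\ge1$.* Every rival receives more than $K$ from neuron 1 and is silent. Inputs to neuron 1 with lag $2w$ come from the preceding night and vanish. Hence

$$\ell_n=\big[2K+1-2[K-\ell_{n-1}]_+-h_n-h'_n\big]_+ .$$

This is (B1), because $h_n=h'_n=0$ when $\ell_{n-1}>0$. The induction is complete.

At an open offset, neurons 1, 2 and 3 are all active by day. If no offset closes, all neurons are silent every night. This proves (iii) and the first half of (ii).

If all offsets are closed on some day, (B1) gives $\ell_n\equiv2K+1$ within $K+1$ further days. The rivals are then silent forever, so $T<\infty$. QED.

The next lemma makes a circuit iterate a Boolean map. Suppose we are given *state gates* $x^1,\dots,x^b$, with no incoming wires so far, one of which is the *alarm*. Suppose we are also given *readers* $a^1,\dots,a^r$, and for each $x^i$ a Boolean function $\Phi_i$ of $r_i$ of the readers. Let $D\ge4$ be a power of two, and call day $D\nu$ *step* $\nu$.

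**Lemma 2**: One can add $O(\log D+r+\sum_i2^{r_i})$ gates, including $h$ and $h'$, so that at each offset, for as long as it is open,

$$x_0=(1,\dots,1),\qquad x_n=0\ \text{ if }D\nmid n,\qquad x_{D\nu}=\Phi(a_{D\nu-3})\ \text{ for }\nu\ge1.\tag{B2}$$

An offset closes if and only if its alarm is on at two consecutive steps $\nu,\nu+1$. For the first such pair, it is first closed on day $D(\nu+1)+2$. The added wires have shift zero and lengths in $\{1,2,4,\dots,D/2\}\cup\{D+1\}$. They enter only state gates and added gates.

**Proof**: Every gate is on during day 0.

For each $L=1,2,4,\dots,D/2$, add two gates wired to each other with length $L$. They are on exactly when $\lfloor n/L\rfloor$ is even. Wire one of them to every state gate with length $L$. This silences the state gates when $\lfloor n/L\rfloor$ is odd. Together, these wires act on exactly the days not divisible by $D$.

For each reader $a$, add a gate $\bar a$ with one wire of length 1 from $a$. For each $i$ and each assignment $v$ with $\Phi_i(v)=0$, add a test gate. It has a wire of length 2 from every reader that $v$ sets to 0, and a wire of length 1 from $\bar a$ for every reader $a$ that $v$ sets to 1. The test gate is on during day $D\nu-1$ exactly when the readers equal $v$ on day $D\nu-3$. Wire it to $x^i$ with length 1. This gives (B2).

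Finally, wire the alarm to $h$ with length 1 and to $h'$ with length $D+1$. At an open offset, both are off on day $n$ exactly when the alarm was on during days $n-1$ and $n-1-D$. QED.

## *Appendix C: An automaton that reads a lag*

Let $\mathbb T=\mathbb R/2\mathbb Z$, and let $\beta$ be the indicator of the arc $[0,1)$. We use two classical facts about rotation by an irrational $\theta$. It is ergodic. Also, for any finite union of arcs $A$, the fraction of $j\in\{1,\dots,L\}$ with $u+j\theta\in A$ tends to $|A|/2$, uniformly in $u$.

**Lemma 3**: Let $G$ be effectively open. There are a finite set $Q$, states $\bot\in Q$ and $\iota_0,\iota_1\in Q\setminus\{\bot\}$, and a map $\varphi:Q^2\to Q$ that returns $\bot$ whenever either argument is $\bot$, with the following property. For irrational $\theta\in(0,1)$, the functions on $\mathbb T$ defined by

$$q_1(u)=\iota_{\beta(u)},\qquad q_{\nu+1}(u)=\varphi\big(q_\nu(u-\theta),q_\nu(u)\big)\tag{C1}$$

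take the value $\bot$ for some $\nu$ and $u$ if and only if $\theta\in G$.

**Proof**: Regard each orbit $(u+j\theta)_{j\in\mathbb Z}$ as a row of cells, with $u+\theta$ to the right of $u$. We first build a cellular automaton that can look in both directions. Every cell stores its bit $\beta$ permanently.

*Step 1: a machine that tests $\theta$.* Let $M$ be a Turing machine on a one-sided tape, with read-only input $\beta(u),\beta(u+\theta),\dots$. At stage $L=1,2,\dots$ it counts the number $r_L$ of occurrences of the pattern 01 in the first $L+1$ bits.

Since $0<\theta<1$, $r_L$ is the number of even integers in $(u,u+L\theta]$. Hence

$$\theta\in J_L=\big[(2r_L-2)/L,\ (2r_L+2)/L\big].$$

The machine runs the program for $G$ for $L$ steps, and accepts if a printed interval contains $J_L$.

If $\theta\notin G$, it never accepts. If $\theta\in G$, it accepts by a stage that does not depend on $u$. There are finitely many input words of a given length, so it then accepts within some number $C$ of moves that does not depend on $u$.

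*Step 2: markers that become sparse but never vanish.* Place a stationary *post* on each cell of $A_0=[0,1)$ and an *arrow* on each cell of $B_0=[1,2)$. Arrows move one cell to the right per unit of time. An arrow and a post that meet are both removed:

$$A_{n+1}=A_n\setminus(B_n+\theta),\qquad B_{n+1}=(B_n+\theta)\setminus A_n .$$

These sets are finite unions of half-open arcs, and

$$\mathbf 1_{A_{n+1}}-\mathbf 1_{B_{n+1}}=\mathbf 1_{A_n}-\mathbf 1_{B_n+\theta}.\tag{C2}$$

Integrating (C2) gives $|A_n|=|B_n|$ for all $n$.

Next, consider the sum of the jumps of a step function over the orbit $\mathbb Z\theta$, an invariant of Hadwiger type. This sum is linear in the function and is unchanged by translation by $\theta$. For $\mathbf 1_{A_0}-\mathbf 1_{B_0}$ it equals 2, because the point 1 is not in the orbit. By (C2), it equals 2 for every $\mathbf 1_{A_n}-\mathbf 1_{B_n}$. If $A_n$ were empty, $B_n$ would also be empty and the sum would be 0. Thus $A_n\ne\emptyset$.

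The sets $A_n$ decrease to a set $A$, and the sets $B_n-n\theta$ decrease to a set $B$ of the same measure. Since $A_n\cap B_n=\emptyset$, the set $A$ misses $B+n\theta$ for every $n\ge0$. By ergodicity one of the two sets is null, so both are. In summary,

$$A_n\neq\emptyset\ \text{ for all }n,\qquad |A_n|\to0.\tag{C3}$$

*Step 3: workspaces.* Initially every cell also has a *fence*, and a *head* that belongs to that fence. Each head repeats the following round.

1. It runs $M$ from the beginning, with the cell of its own fence as the left end of the tape. It marks the rightmost cell visited in this round, and clears the work symbol of each cell on its first visit in the round.
2. If $M$ asks to move right onto a fenced cell, the head abandons the run and walks left to its own fence.
3. If that cell holds a post, a new round begins. Otherwise the head and its fence are deleted together.

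These rules are local and use finitely many states. Fences are never created, and each head stays between its own fence and the next one. So heads never meet, and no other head alters the cells of a run in progress. Every run is therefore an initial part of a true computation of $M$. In particular, no head accepts if $\theta\notin G$.

Let $\theta\in G$, and suppose that no head ever accepts. Then every run is stopped within $C$ moves, so rounds have bounded duration. Choose $P$ such that every period of length $P$ in the life of a head contains a whole round. A cell that has no post at time $n$ then has no fence at time $n+P$.

Take $u\in A_{n+2P}$. Its head survives through time $n+2P$. At some time in $[n+P,n+2P]$ it is stopped by a fence at $u+j\theta$, with $1\le j\le C$. That fence was present at time $n+P$, so its cell held a post at time $n$. Hence

$$u\in A_{n+2P}\ \Longrightarrow\ u+j\theta\in A_n\ \text{ for some }1\le j\le C.$$

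Start from a point $u\in A_{n+2Pk}$, which exists by (C3), and apply this implication $k$ times. At least $k$ indices $j\in[1,Ck]$ satisfy $u+j\theta\in A_n$. Letting $k\to\infty$, uniform equidistribution gives $|A_n|/2\ge1/C$ for every $n$. This contradicts (C3), so some head accepts.

*Step 4: one-way communication.* Let the automaton have radius $R\ge1$ and configuration $Y_n$ at time $n$. Let $Q$ consist of $\bot$ and the words of length $1,\dots,2R$ over its alphabet. The states $\iota_0,\iota_1$ are the one-letter initial contents of a cell.

The map $\varphi$ puts the first letter of the left neighbor's word in front of the cell's own word. If the result has length $2R+1$, it is replaced by the output of the local rule, or by $\bot$ if that output contains an accepting head. If either argument is $\bot$, so is the result.

Until $\bot$ appears, induction gives $q_{1+2Rn}(u)=Y_n(u-Rn\theta)$. Therefore $\bot$ appears exactly when some head accepts. QED.

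## *Appendix D: One variable lag*

**Proof of Theorem 3(a)**: Take $Q$ and $\varphi$ from Lemma 3. Put $b=|Q|$ and $w=4$, and choose a power of two $D\ge b+5$. Each point of $\mathbb T$ is represented by two offsets, one in $[0,2)$ and one in $[2,4)$.

*The circuit.* Use state gates $x^1,\dots,x^b$. Encode the elements of $Q$ by the words with exactly one 1, and let the gate of $\bot$ be the alarm. Add three gates:

- Gate $c$ has no incoming wire.
- Gate $y$ has a wire of length $k$ and shift 0 from $x^k$, for each $k$.
- Gate $z$ has a wire of length 1 and shift $\theta$ from $y$.

The last wire gives the lag $8+\theta$. Every other shift will be an integer, so Lemma 1 produces a one-lag family.

Write

$$X_\nu(s)=x_{D\nu}(s),\qquad Z_\nu(s)=\big(z_{D\nu+k+1}(s)\big)_{k=1}^{b}.$$

The state gates are silent between steps, so $y_{D\nu+k}=1-x^k_{D\nu}$ at open offsets. While all offsets are open, it follows that

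$$Z_\nu(s)=X_\nu(s-\theta)\qquad\text{for }s\in[2,4).\tag{D1}$$

Each reader has a single incoming wire, so it reports the negation of its source. There is one reader for each of the following wires:

- From $x^k$, with length $D-3$ and shift 0, for each $k$.
- From $z$, with length $D-4-k$ and shift 0 or $-2$, for each $k$.
- From $c$, with length 1 and shift 1, 2 or 3.

By Lemma 2, at an open offset we can make $X_{\nu+1}(s)$ any function of $X_\nu(s)$, $Z_\nu(s)$, $Z_\nu(s+2)$ and the bits $c(s-1),c(s-2),c(s-3)$ of day $D(\nu+1)-4$. While all offsets are open, these three bits sum to $\lfloor s\rfloor$.

Define the *received word* $V$ to be $Z_\nu(s)$ if $c(s-2)=1$, and $Z_\nu(s+2)$ otherwise. Choose the following rule.

1. If $X_\nu(s)$ and $V$ both consist entirely of ones, output $\iota_1$ when the sum of the three bits is even, and $\iota_0$ when it is odd.
2. If both encode elements of $Q$, output $\varphi(V,X_\nu(s))$.
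3. In every other case, output $\bot$.

The output always encodes an element of $Q$. By (D1), while all offsets are open, $V$ is the state word at an offset representing $s-\theta$ modulo 2. Starting from $X_0=(1,\dots,1)$, induction gives

$$X_\nu(s)=q_\nu(s\bmod2)\quad\text{for }\nu\ge1,\text{ provided no offset is closed on day }D\nu.\tag{D2}$$

*The case $\theta\notin G$.* A first closure would require an earlier alarm at a step $\nu\ge1$. This is excluded by (D2) and Lemma 3. So no offset closes, and Lemma 1 gives $T=\infty$ and the statement about active neurons.

*The case $\theta\in G$.* Let $\nu_0\ge2$ be the first index at which $\bot$ appears in (C1). By Lemma 2, no offset is closed before day $D(\nu_0+1)+2$, so (D2) holds through step $\nu_0+1$.

The function $q_{\nu_0}$ is a right-continuous step function, so it equals $\bot$ on an arc $I$ of positive length. The function $q_{\nu_0+1}$ also equals $\bot$ on $I$. Both offsets of every point of $I$ are therefore closed by day $D(\nu_0+2)$.

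The simulation may now break down, but closure spreads regardless. We claim that if both offsets of $u$ are closed on day $D\nu$, with $\nu\ge1$, then both offsets of $u+\theta$ are closed on day $D(\nu+6)$.

Let $s\in[2,4)$ represent $u+\theta$. Then $s-\theta$ is a closed offset, so $y(s-\theta)=0$ from day $D\nu$ on. While $s$ remains open, $Z(s)$ consists entirely of ones. The word $Z(s+2)$ is zero because $s+2\ge4$. Neither word encodes a state, whereas $X(s)$ does. Thus case 3 applies at steps $\nu+1$ and $\nu+2$, unless $s$ has already closed. In either event $s$ is closed on day $D(\nu+3)$.

At the other offset, $s-2$, the selecting bit $c(s-4)$ is always zero. The received word there is $Z(s)$, which is zero from step $\nu+3$ on. Case 3 applies again, and $s-2$ is closed on day $D(\nu+6)$. This proves the claim.

Since $\theta$ is irrational, finitely many of the arcs $I+j\theta$, $j\ge0$, cover $\mathbb T$. All offsets are therefore closed on some day, and Lemma 1 gives $T<\infty$. QED.

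**Proof of Theorem 3(b)**: Let $E\ge9$ be an integer bound on the lags, and let $n\ge E$ be an integer. For $t<n$, substitute (1) into itself until every time argument is negative. The variable lag is used at most $n$ times along any branch. So $f(t)$ is determined by which of the numbers $a+b\theta$ exceed $t$, where $a$ and $b$ are integers and $0\le b\le n$.

The order of these numbers does not change as $\theta$ ranges over an open interval between consecutive fractions of denominator at most $n$. The statement "$f$ equals the steady state on $[n-E,n)$" thus has a single truth value on that interval. It can be tested by exact simulation at the midpoint.

Let $G$ be the union, over all $n$, of the intervals that pass the test. This set is effectively open. An irrational $\theta$ belongs to it exactly when $T(\theta)<\infty$. QED.

## *Appendix E: Bounded integer lags*

**Proof of Theorem 4**: With integer lags, $f$ is constant on unit intervals. Its values on the last ten such intervals determine its future. These values form a state of polynomial size, and the number of states is at most

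$$\prod_i(U_i+1)^{10}\le2^{10\sum_iU_i}.$$

If the steady state is reached, it is reached before any state repeats. This proves (c). Simulating for $\prod_i(U_i+1)^{10}$ time units, with a binary counter, decides whether $T<\infty$ in polynomial space.

For the lower bounds, fix a deterministic one-tape Turing machine confined to $S$ cells. We may assume that it accepts by entering a designated noninitial state on a blank first cell and staying there.

Give each cell a block of state gates, one for each possible content. A content consists of a tape symbol and either a head state or the absence of the head. Let the alarm be the gate for the accepting content of the first cell. Take $w=1$ and $D=4$, and attach a reader to each state gate by a wire of length 1 and shift 0.

If a cell's block consists entirely of ones, let $\Phi$ output the initial content of that cell. Otherwise let it apply the machine's transition, which depends on at most three blocks. Each $\Phi_i$ has a bounded number of arguments, so Lemma 2 gives a circuit with $O(S)$ gates. Its wires have lengths 1, 2 and 5. Lemma 1 then gives, in polynomial time, a network with lags in $\{1,2,4,10\}$, with $O(S)$ neurons and with total utility $O(S)$.

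At step $\nu\ge1$, every open offset holds the machine's configuration after $\nu-1$ moves. The alarm is off at step 1 and stays off until acceptance. So all offsets close if the machine accepts, and none closes otherwise. By Lemma 1, $T$ is finite exactly when the machine accepts, and it is at least the running time.

A polynomial-space machine for a PSPACE-complete language now gives (a). A machine that counts in binary through $2^{S-O(1)}$ values and then accepts gives (b). QED.
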